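\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\e}{\mathrm e}

\title{\sc The limits of concentration:\\ kill/death ratios in power-law combat models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to divide an entire force among independent battlefields so as to maximize the ratio of enemy losses to own losses. For power-law combat with effective exponents $A,B\ge1$, Slav\'ik and \v Sv\'igler showed that one battlefield suffices. We prove that this rule fails for every other pair of positive exponents. For $B<1<A$, the number of battlefields needed in the worst case is within absolute constant factors of $\Lambda=B^{-1/(A-1)}$, and it is asymptotic to $\e^{-2}\Lambda$ as $A\to1+$ with $B$ fixed. For the remaining exponents it is unbounded. For fixed rational exponents and integer data, we show that the optimal ratio can be computed in time polynomial in the input length and the number of digits requested. Outside the region $B<1<A$, the degree of the polynomial is bounded by an absolute constant. Inside it, a degree of order $\Lambda$ is sufficient and, under the Exponential Time Hypothesis, necessary.
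\end{abstract}

\section{Introduction}

On how many battlefields should an army fight if it wants to inflict as many losses as possible for each loss of its own? Slav\'ik and \v Sv\'igler~\cite{SS} consider an army that must commit all its units to $n$ independent battlefields. They prove that one battlefield is enough if the kill/death ratio on every battlefield is a nondecreasing function of the force sent there. In their power-law family, this hypothesis holds exactly when the effective exponents satisfy $A,B\ge1$, and the optimum is then found by comparing $n$ numbers. We determine how far the rule, and its computational simplicity, extend within this family.

The rule itself does not extend at all. If $A<1$, or if $A=1$ and $B<1$, the army may have to fight everywhere. In the region $B<1<A$, a number of battlefields independent of $n$ is always enough. We show that the least such number $M(A,B)$ satisfies
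\[
 \max\{2,\lfloor \e^{-2}\Lambda\rfloor\}\le M(A,B)\le3\Lambda+2,
 \qquad \Lambda=B^{-1/(A-1)},
\]
and that $M(A,B)/\Lambda\to\e^{-2}$ as $A\to1+$ with $B$ fixed.

The same quantity governs the complexity of the problem. For every fixed pair of positive rational exponents and integer data, we compute the optimal ratio to any requested number of digits in polynomial time. Outside the region $B<1<A$, the degree of the polynomial is bounded by an absolute constant. Inside it, our algorithm has degree $O(\Lambda)$, and this order cannot be improved unless the Exponential Time Hypothesis fails. Thus, under that hypothesis, the required degree is unbounded in every neighborhood of the guerrilla model $A=B=1$. As with the NP-hardness results in~\cite{SS}, the hard instances involve large numbers and high precision.

Section~\ref{sec:setting} describes the model and the ratio on a single battlefield. Section~\ref{sec:structure} estimates $M(A,B)$. Section~\ref{sec:complexity} contains the lower bound on the running time and the algorithms.

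We close with the related literature. Apart from~\cite{SS}, casualty ratios appear as objectives in the fire-support problems of Taylor and Brown~\cite{TB}, which involve two battlefields. Maximizing enemy losses with convex loss functions is NP-hard, both when the functions are part of the input~\cite{LPR} and for prescribed strictly convex normalized families~\cite{SS}.

For $B<1<A$, the enemy loss function is first convex and then concave. Maximizing a sum of such functions is a classical problem in economics; see Ginsberg~\cite{Gi} and Bobtcheff, Gollier, and Zeckhauser~\cite{BGZ}. We borrow from this literature the observation that at most one variable lies inside its convex range. A\u gral\i{} and Geunes~\cite{AG} prove NP-hardness for the sum objective. Our objective behaves differently, because an overwhelming force suffers almost no losses. This limits the number of battlefields, and with it the size of the combinatorial choice.

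To our knowledge, neither the number of battlefields nor the complexity of the kill/death problem has been determined for any pair of exponents outside the range $A,B\ge1$.

\section{Allocation in the power-law family}\label{sec:setting}

\subsection{Setting and outcome functions}

On battlefield $i$, the sizes of the red (own) and green (enemy) forces evolve by
\[
 R'=-g_iG^\alpha R^\beta,\qquad G'=-r_iR^\gamma G^\delta .
\]
The effective exponents $A=\gamma-\beta+1$ and $B=\alpha-\delta+1$ are positive and common to all battlefields. The coefficients $r_i,g_i>0$ and the initial green force $G_i>0$ may vary. We write
\[
 a=A-1,\qquad p=1/B,
\]
and, with $v_+=\max\{v,0\}$,
\[
 \varphi(u)=1-(1-u^A)_+^{\,p},\qquad
 \psi(u)=u-(u^A-1)_+^{1/A},\qquad
 K(u)=\frac{\varphi(u)}{\psi(u)}.
\]
By \cite[Section~5.1]{SS}, sending $x$ red units to battlefield $i$ results in enemy losses and own losses
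\[
 k_i(x)=G_i\,\varphi(x/q_i),\qquad d_i(x)=q_i\,\psi(x/q_i),
\]
where $q_i=(Ag_iG_i^B/(Br_i))^{1/A}$ is the saturation threshold. Every pair of positive numbers $G_i,q_i$ can occur, so we use these numbers to specify the battlefield. We call $w_i=G_i/q_i$ its \emph{efficiency}. Its individual kill/death ratio is $\kappa_i(x)=w_iK(x/q_i)$ for $x>0$. Note that $d_i(x)=x$ for $x\le q_i$.

From now on, $R>0$ denotes the total red force. An \emph{allocation} is a vector $x\in[0,\infty)^n$ with $\sum_ix_i=R$, and battlefield $i$ is \emph{active} if $x_i>0$. Objective $(O_5)$ of~\cite{SS} is
\begin{equation}\label{eq:problem}
 \theta=\max_x\ \frac{\sum_{i=1}^n k_i(x_i)}{\sum_{i=1}^n d_i(x_i)} .
\end{equation}
The maximum exists by compactness. The ratio of an allocation is an average, with positive weights, of the individual ratios on its active battlefields. As in Dinkelbach's method~\cite{Di}, put $f_i=k_i-\theta d_i$. Then every allocation satisfies
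\begin{equation}\label{eq:f}
 \sum_{i=1}^nf_i(x_i)\le0,\quad\text{with equality exactly when $x$ is optimal.}
\end{equation}

Let $M(A,B)$ be the least integer $m$ such that every instance of~\eqref{eq:problem} has an optimal allocation with at most $m$ active battlefields. If there is no such integer, let $M(A,B)=\infty$. By \cite[Theorem~4.6 and Lemma~5.5]{SS}, $M(A,B)=1$ for $A,B\ge1$.

We shall use the following formulas, valid for $0<u<1$:
\begin{equation}\label{eq:der}
 \varphi'(u)=Ap\,u^a(1-u^A)^{p-1},\qquad
 \frac{\varphi''(u)}{\varphi'(u)}=\frac{a-(Ap-1)u^A}{u(1-u^A)}.
\end{equation}
If $B<1<A$ or $A<1<B$, then $\varphi''$ has a single zero in $(0,1)$, namely
\[
 u_0=\Bigl(\frac{a}{Ap-1}\Bigr)^{1/A}.
\]

\subsection{The ratio on a single battlefield}

For $B<1<A$, the individual ratio rises to a peak, falls until saturation, and then rises without bound.

\begin{lemma}\label{lem:shape}
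Let $B<1<A$.
\begin{enumerate}
\item[(i)] The function $\varphi$ is strictly convex on $[0,u_0]$ and strictly concave on $[u_0,1]$.
\item[(ii)] There is $t\in(u_0,1)$ such that $K$ is strictly increasing on $(0,t]$ and strictly decreasing on $[t,1]$. The peak value $\tau=K(t)$ satisfies $\tau=\varphi'(t)$ and $1<\tau\le p^{1/A}$.
\item[(iii)] On $[1,\infty)$, the function $K(u)/u^a$ is strictly increasing and starts at $1$. For $u>1$,
\[
 1<\frac{Au^a}{K(u)}\le(1-u^{-A})^{-a/A}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from~\eqref{eq:der}. On $(0,1)$, the function $u^2K'(u)=u\varphi'(u)-\varphi(u)$ has derivative $u\varphi''(u)$. It therefore increases from $0$ on $(0,u_0]$ and then decreases to $-1$. Its only zero $t$ has the stated properties, and $\tau>K(1)=1$. Bernoulli's inequality gives $\varphi(u)\le pu^A$, whence $\varphi(t)\le\varphi(t)^{1/A}\le p^{1/A}t$. This proves (ii).

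For $u\ge1$ and $z=u^{-A}$, we have
\[
 \frac{Au^a}{K(u)}=\frac{A\bigl(1-(1-z)^{1/A}\bigr)}{z}
 =\frac1z\int_0^z(1-v)^{-a/A}\,\mathrm dv .
\]
The integrand is strictly increasing and equals $1$ at zero, which gives (iii).
\end{proof}

Let $U>1$ be the point at which the ratio regains its peak value, so that $K(U)=\tau$. Then
\begin{equation}\label{eq:peak}
 K(u)<\tau\qquad\text{for all }u\in(0,U)\setminus\{t\}.
\end{equation}
Define
\[
 N=U/t,\qquad \Lambda=p^{1/a}=B^{-1/(A-1)}.
\]

\begin{lemma}\label{lem:N}
If $B<1<A$, then $\e^{-2}\Lambda<N\le\Lambda$. For fixed $B<1$, we have $N/\Lambda\to\e^{-2}$ as $A\to1+$.
\end{lemma}

\begin{proof}
The upper bound follows from $U^a\le K(U)=K(t)\le pt^a$. Put $y=t^A$. The equality $K(U)=\varphi'(t)$ can be rewritten as
\begin{equation}\label{eq:N}
 N=\Lambda\,(1-y)^{(p-1)/a}\Bigl(\frac{AU^a}{K(U)}\Bigr)^{1/a}.
\end{equation}
By Lemma~\ref{lem:shape}(iii), the last factor is greater than $1$ and at most $(1-U^{-A})^{-1/A}$. The equality $t\varphi'(t)=\varphi(t)$ becomes
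\begin{equation}\label{eq:y}
 A(1-y)^{p-1}=\frac1y\int_{1-y}^1v^{p-1}\,\mathrm dv .
\end{equation}
Pair each $v\in[1-y,1]$ with its reflection $\bar v=2-y-v$. Since $v\bar v\ge1-y$, the arithmetic--geometric mean inequality shows that the right side of~\eqref{eq:y} is at least $(1-y)^{(p-1)/2}$. Hence
\[
 (1-y)^{p-1}\ge A^{-2}>\e^{-2a},
\]
and \eqref{eq:N} gives the lower bound.

Now fix $p$ and let $a\to0+$. The last display forces $y\to0$, and expanding~\eqref{eq:y} yields $a=(p-1)y/2+O(y^2)$. Thus $(1-y)^{(p-1)/a}\to\e^{-2}$. Moreover, $U=tN\ge y\e^{-2}p^{1/a}\to\infty$, so the last factor in~\eqref{eq:N} tends to $1$.
\end{proof}

\section{The number of active battlefields}\label{sec:structure}

\subsection{Failure of concentration}

We first show that the range $A,B\ge1$ cannot be enlarged.

\begin{theorem}\label{thm:failure}
If $A<1$, or if $A=1$ and $B<1$, then $M(A,B)=\infty$. If $B<1<A$, then every instance satisfies
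\[
 \theta\le\tau\max_i\kappa_i(R),
\]
and the factor $\tau>1$ is best possible already for two battlefields. Consequently, $M(A,B)=1$ if and only if $A,B\ge1$.
\end{theorem}

\begin{proof}
In the first two cases, \eqref{eq:der} shows that $\varphi$ is strictly concave on $[0,R]$ for some $R\in(0,1)$. Take $n$ battlefields with $G_i=q_i=1$. All allocations have own losses $R$, so the equal split is the only optimal allocation.

Let $B<1<A$ and $0<u\le v$. If $v\le t$ or $u\ge1$, then $K(u)\le K(v)$. Otherwise $K(u)\le\tau$ and $K(v)\ge1$. In either case $K(u)\le\tau K(v)$. Thus $\kappa_i(x_i)\le\tau\kappa_i(R)$, and averaging gives the inequality.

For sharpness, take $R=G_1=q_1=1$, $q_2=\varepsilon<1$, and $G_2=\varepsilon\psi(1/\varepsilon)$. Then $\kappa_1(R)=\kappa_2(R)=1$. Since $\psi\le1$, the allocation $(t,1-t)$ has ratio at least $\varphi(t)/(t+\varepsilon)$, which tends to $\tau$ as $\varepsilon\to0+$.
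\end{proof}

\subsection{Matching bounds for $B<1<A$}

Identical battlefields can force the army to split into about $N$ parts. The main work is to show that unequal battlefields cannot force many more. In particular, we must count battlefields whose peak ratio is below the optimum, and which are used only because all units have to be sent somewhere.

\begin{theorem}\label{thm:M}
If $B<1<A$, then
\[
 \lceil N\rceil-1\le M(A,B)\le N+E+2,
 \qquad\text{where}\quad E=\frac1{u_0}\Bigl(1+\frac{\ln\tau}{a}\Bigr).
\]
\end{theorem}

\begin{proof}
Let $m<N$ be a positive integer. Take $m$ battlefields with $G_i=q_i=1$, and let $R=mt<U$. By~\eqref{eq:peak}, every allocation has ratio at most $\tau$, with equality exactly when each active battlefield receives $t$ units. Hence the only optimal allocation is $(t,\dots,t)$. This proves the lower bound.

For the upper bound, consider any instance. Multiplying all $G_i$ by a constant while keeping the thresholds, we may assume that $\theta=1$. Choose an optimal allocation $x$ with the smallest number $m$ of active battlefields, and suppose that $m\ge2$. Then the inequality in~\eqref{eq:f} is strict for every allocation with fewer than $m$ active battlefields. In particular, $\kappa_i(R)<1$ for all $i$. Let $z_i=w_i\tau$ be the peak ratio on battlefield $i$, and put
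\[
 P=\{i:0<x_i<q_i\}.
\]

\emph{Step 1: the thresholds are large.} If $R/q_i>U$, then Lemma~\ref{lem:shape}(iii) gives $1>\kappa_i(R)\ge z_i\bigl(R/(Uq_i)\bigr)^a$. Whether or not $R/q_i>U$, it follows that
\begin{equation}\label{eq:large}
 q_i\ge\frac RU\min\{1,z_i\}^{1/a}.
\end{equation}

\emph{Step 2: their sum is small.} We claim that $t\sum_{i\in P_1}q_i\le R$ for a set $P_1\subseteq P$ that omits at most one element. Let $P'=\{i\in P:x_i<tq_i\}$. If $P'$ is empty, take $P_1=P$. Otherwise let $j$ minimize $\kappa_i(x_i)$ over $P'$. For $i\in P'$ and $x_i\le y\le tq_i$, Lemma~\ref{lem:shape}(ii) gives
\[
 k_i(y)-k_i(x_i)=y\kappa_i(y)-x_i\kappa_i(x_i)\ge(y-x_i)\kappa_j(x_j).
\]
Suppose that the $x_j$ units could be distributed over $P'\setminus\{j\}$ without exceeding the levels $tq_i$. Enemy losses would not decrease and own losses would not change, contrary to the minimality of $m$. Hence $\sum_{i\in P'\setminus\{j\}}(tq_i-x_i)<x_j$, and the claim holds with $P_1=P\setminus\{j\}$. Together with~\eqref{eq:large}, it yields
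\begin{equation}\label{eq:count}
 \sum_{i\in P_1}\min\{1,z_i\}^{1/a}\le N .
\end{equation}

\emph{Step 3: allocations that reach a threshold.} Each $f_j$ is nondecreasing on $[q_j,\infty)$, since $\psi=1/K$ decreases on $[1,\infty)$. If $x_j\ge q_j$, then $\kappa_j(x_j)\le\kappa_j(R)<1$, so $f_j(x_j)<0$. Suppose that such an index $j$ exists. Every other active battlefield $i$ has $f_i(x_i)>0$, as otherwise its units could be moved to $j$ without decreasing the sum in~\eqref{eq:f}. It follows that $i\in P$ and $z_i\ge\kappa_i(x_i)>1$. Now~\eqref{eq:count} gives $m\le|P_1|+2\le N+2$. We may therefore assume that all active battlefields belong to $P$.

\emph{Step 4: battlefields with a low peak.} At most one $i\in P$ has $x_i<u_0q_i$. Indeed, if there were two, strict convexity would make a small transfer between them profitable in one of the two directions. Put
\[
 D=\{i\in P:x_i\ge u_0q_i,\ z_i<1\}.
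\]
We claim that
\begin{equation}\label{eq:deficit}
 \sum_{i\in D}(1-z_i^{1/a})\le E .
\end{equation}
As $E\ge1$, we may suppose that $|D|\ge2$. For $i\in D$,
\[
 -f_i(x_i)=x_i\bigl(1-\kappa_i(x_i)\bigr)\ge u_0q_i(1-z_i)>0.
\]
Let $\Delta=-\sum_{i\in D}f_i(x_i)$ and $X=\sum_{i\in D}x_i$. Collecting these $X$ units on any one battlefield $j\in D$ reduces the number of active battlefields, so $f_j(X)<-\Delta$. On the other hand, $f_j$ is concave on $[x_j,q_j]$ and nondecreasing afterwards, so
\[
 f_j(X)\ge\min\{f_j(x_j),f_j(q_j)\}.
\]
Since $f_j(x_j)>-\Delta$, we conclude that $\Delta<-f_j(q_j)=q_j(1-w_j)$ for every $j\in D$. Therefore
\begin{equation}\label{eq:dump}
 u_0\sum_{i\in D}\frac{1-z_i}{1-w_i}
 \le\sum_{i\in D}\frac{-f_i(x_i)}{q_i(1-w_i)}
 \le\sum_{i\in D}\frac{-f_i(x_i)}{\Delta}=1 .
\end{equation}
For $0<z<1$, we have
\[
 1-\frac z\tau\le(1-z)+z\ln\tau,\qquad
 z(1-z^{1/a})\le\frac za\ln\frac1z\le\frac{1-z}a .
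\]
Hence $(1-z^{1/a})(1-z/\tau)\le(1-z)(1+(\ln\tau)/a)$. Since $w_i=z_i/\tau$, inequality~\eqref{eq:dump} implies~\eqref{eq:deficit}.

Finally, add~\eqref{eq:count} and~\eqref{eq:deficit}. All terms are nonnegative, and every $i\in P_1$ with $x_i\ge u_0q_i$ contributes exactly $1$ in total. There are at least $m-2$ such indices, so $m-2\le N+E$.
\end{proof}

\begin{corollary}\label{cor:M}
If $B<1<A$, then
\[
 \max\{2,\lfloor\e^{-2}\Lambda\rfloor\}\le M(A,B)\le3\Lambda+2 .
\]
For fixed $B<1$ and $A\to1+$,
\[
 M(A,B)=N+O\bigl((A-1)^{-2}\bigr)=\bigl(\e^{-2}+o(1)\bigr)B^{-1/(A-1)}.
\]
\end{corollary}

\begin{proof}
Put $L=\ln\Lambda=(\ln p)/a$. Then $(\ln\tau)/a\le L/A$ and
\[
 u_0^{-A}=p+\frac{p-1}a\le p(1+L).
\]
Consequently,
\[
 E\le p^{1/A}(1+L)^{1/A}(1+L/A).
\]
For fixed $p$ and $a\to0+$, this is $O(a^{-2})$. In general, $p^{1/A}=\Lambda\e^{-L/A}$. Applying $1+s\le2\e^{(s-1)/2}$ with $s=L$ and $s=L/A$, we obtain $E\le4\Lambda/\e<2\Lambda$. The assertions now follow from Lemma~\ref{lem:N} and Theorems~\ref{thm:failure} and~\ref{thm:M}.
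\end{proof}

\begin{example}
For $B=1/2$, equation~\eqref{eq:y} gives $1-y=1/(2A-1)$, and~\eqref{eq:N} gives $N>(2/(2A-1))^{1/(A-1)}$. The model
\[
 R'=-gG^{1/2}R^{9/10},\qquad G'=-rRG
\]
has $A=1.1$ and $N>(5/3)^{10}>165$. Thus the only optimal allocation may use $165$ battlefields. For $A=1.01$ and $B=1/2$, the number $M(A,B)$ is still finite, but exceeds $10^{29}$. Large values also occur near the guerrilla model: if $A=1+\varepsilon^2$ and $B=1-\varepsilon$, then $\Lambda\ge\e^{1/\varepsilon}$.
\end{example}

\section{Computing the optimal ratio: a lower bound and algorithms}\label{sec:complexity}

In this section, $A$ and $B$ are fixed positive rationals. By \emph{computing the optimal ratio} we mean the following task: given $\ell$ and positive integers $R,G_i,q_i$ of at most $\ell$ bits, find $\theta$ with error at most $2^{-\ell}$. The algorithms and the multiplicative constants in $O(\cdot)$ may depend on $A$ and $B$. Constants called \emph{absolute} do not.

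\subsection{A lower bound}

The $m$-SUM problem asks, for positive integers $b_1,\dots,b_n,T$, whether $\sum_{i\in I}b_i=T$ for some set $I$ of exactly $m$ indices. As in \cite{LPR,SS}, our reduction uses an upper bound on each battlefield that is attained at only two allocations. Here these are $0$ and $tq_i$, and the bound holds only up to $Uq_i$.

\begin{theorem}\label{thm:reduction}
Let $B<1<A$, and fix a positive integer $m<N$. An instance of $m$-SUM with $n$ numbers and a target of at most $\ell_0$ bits can be decided by computing the optimal ratio once, for $n$ battlefields and $\ell=O(\ell_0+\log n)$. The additional time is at most $n$ times a polynomial in $\ell$.
\end{theorem}

\begin{proof}
Fix a positive integer $C$ with $m+1/C<N$, and let $V=t(m+1/C)<U$. Put
\[
 h(u)=\tau\psi(u)-\varphi(u),\qquad \rho(u)=\min\{u,|u-t|\}.
\]
By~\eqref{eq:peak}, the continuous function $h$ is positive on $[0,V]$ except at $0$ and $t$, where it vanishes. Also $h'(0)=\tau>0$, $h'(t)=0$, and $h''(t)=-\varphi''(t)>0$. Hence there is a constant $c_1>0$ such that
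\begin{equation}\label{eq:gap}
 h(u)\ge c_1\rho(u)^2,\qquad0\le u\le V.
\end{equation}
Fix a positive rational $c_2\le c_1t/4$. Given $b_1,\dots,b_n,T$, set
\begin{gather*}
 Z=C\Bigl(T+\sum_ib_i\Bigr),\qquad G_i=q_i=Z+b_i,\qquad Q=mZ+T,\\
 W=\sum_iq_i,\qquad \varepsilon=\frac{c_2}{WQ}.
\end{gather*}
For every set $I$, we have $|T-\sum_{i\in I}b_i|<Z$. Thus $\sum_{i\in I}q_i=Q$ exactly when $I$ solves the $m$-SUM instance.

Choose a rational $\tilde t$ with
\[
 t-\frac t{2Q}\le\tilde t\le t,\qquad K(\tilde t)\ge\tau-\frac\varepsilon2,
\]
and let $R=\tilde tQ$. The exponents are rational, so $t$ and $\tau$ are fixed algebraic numbers. As $K$ is Lipschitz near $t$, a suitable $\tilde t$ with $O(\log(WQ))$ bits can be found in time polynomial in $\log(WQ)$.

If a solution $I$ exists, allocate $\tilde tq_i$ units to each $i\in I$. This shows that $\theta\ge K(\tilde t)\ge\tau-\varepsilon/2$.

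Suppose that no solution exists, and let $x$ be any allocation. The numbers $u_i=x_i/q_i$ satisfy $u_i\le tQ/Z\le V$. Round each $x_i$ to the nearer of $0$ and $tq_i$. The rounded values have sum $t\sum_{i\in I}q_i$ for some $I$. This sum differs from $tQ$ by at least $t$, and hence from $R$ by at least $t/2$. Therefore $\sum_iq_i\rho(u_i)\ge t/2$. By~\eqref{eq:gap}, the Cauchy--Schwarz inequality, and $\sum_id_i(x_i)\le R\le tQ$,
\[
 \tau-\frac{\sum_ik_i(x_i)}{\sum_id_i(x_i)}
 =\frac{\sum_iq_ih(u_i)}{\sum_id_i(x_i)}
 \ge\frac{c_1}{tQ}\cdot\frac{t^2}{4W}\ge\varepsilon .
\]
So $\theta\le\tau-\varepsilon$. The two cases are distinguished by computing $\theta$ and $\tau$ with error at most $\varepsilon/10$. Multiplying $R$ and all $G_i,q_i$ by the denominator of $\tilde t$ makes the data integral and leaves $\theta$ unchanged.
\end{proof}

The Exponential Time Hypothesis (ETH) asserts that, for some $c>0$, 3-SAT with $v$ variables cannot be decided in time $O(2^{cv})$. By the sparsification lemma~\cite{IPZ}, the same then holds, with a smaller constant, when $v$ counts both variables and clauses. The textbook reduction to Subset Sum produces two numbers for each variable and each clause. Thus ETH provides an absolute $c_0>0$ such that Subset Sum with $s$ numbers cannot be solved in time $2^{c_0s}$ times a polynomial in the input length.

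Hardness of $m$-SUM under ETH is known~\cite{PW}. We include a short argument, based on the splitting idea of Horowitz and Sahni~\cite{HS}, because we need a statement for each fixed $m$.

\begin{corollary}\label{cor:eth}
Assume ETH. There is an absolute $c>0$ such that, whenever $B<1<A$ and $\Lambda\ge8$, the optimal ratio cannot be computed in time $n^{c\Lambda}$ times a polynomial in $\ell$.
\end{corollary}

\begin{proof}
Let $m=\lfloor\e^{-2}\Lambda\rfloor\ge1$. Then $\Lambda/15\le m<N$. Consider a Subset Sum instance with $s$ positive numbers of total $\Sigma$ and target $T_0$, and let $H=m\Sigma+T_0+1$. Split the numbers into groups $0,\dots,m-1$ of size at most $\lceil s/m\rceil$. For each group $j$ and each subset of that group, list the sum of the subset plus $H(m+1)^j$. Put
\[
 T=T_0+H\sum_{j=0}^{m-1}(m+1)^j .
\]
By division by $H$ and uniqueness of expansions in base $m+1$, a choice of $m$ listed numbers has sum $T$ exactly when it takes one subset from each group and these subsets have total $T_0$. The list has $n=O(2^{s/m})$ entries. With $c=c_0/15$, Theorem~\ref{thm:reduction} would therefore solve Subset Sum in time $2^{c_0s}$ times a polynomial.
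\end{proof}

This corollary does not depend on the 3SUM hypothesis, which has recently been refuted~\cite{AV}.

\subsection{A matching algorithm}

Corollary~\ref{cor:M} leads to an algorithm whose degree has the same order as the lower bound.

\begin{theorem}\label{thm:algorithm}
Suppose that $M=M(A,B)$ is finite. The optimal ratio can be compared exactly with a given rational number using $O(n^M)$ arithmetic operations and comparisons. It can be computed in time $O(n^{M+1}\ell^C)$, where $C$ is absolute. For $B<1<A$, this is $O(n^{3\Lambda+3}\ell^C)$.
\end{theorem}

\begin{proof}
Fix $m\le M$. Since $A$ and $B$ are rational, the statement that some allocation to $m$ given battlefields has ratio at least $\theta_0$ is a first-order formula over the reals with integer coefficients. Its free variables are $R$, $\theta_0$, and the $2m$ battlefield parameters. By quantifier elimination~\cite{BPR}, it is equivalent to a fixed Boolean combination of polynomial inequalities in these variables, which can be tested in $O(1)$ operations. The same applies to a ratio greater than $\theta_0$. It suffices to test all sets of $\min\{M,n\}$ battlefields.

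Finiteness of $M$ implies $A\ge1$. Then $K$ is bounded on $(0,1]$, and $K(u)\le Au^a$ for $u\ge1$. Hence $\theta\le2^{O(\ell)}$, and $O(\ell)$ steps of bisection, on numbers with $O(\ell)$ bits, give the required precision.
\end{proof}

\subsection{The remaining exponents}

It remains to treat the cases $A<1$ and $A=1>B$, in which $M(A,B)=\infty$. Although all battlefields may now be active, only polynomially many combinatorial choices matter, with a degree independent of the exponents.

If $B\le1$, put $u_0=1$. By~\eqref{eq:der}, in all the remaining cases $\varphi$ is strictly concave on $[0,u_0]$, and for $B>1$ it is strictly convex on $[u_0,1]$. For $\lambda\ge0$, let $v(\lambda)$ be the maximizer of $\varphi(u)-\lambda u$ on $[0,u_0]$. This function is continuous on $[0,\infty]$, with $v(0)=u_0$ and $v(\infty)=0$. The function $\psi$ is now nondecreasing and $1$-Lipschitz, so $d_i(x)\ge\min\{x,q_i\}$. For $A<1$, it is strictly concave on $[1,\infty)$.

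\begin{lemma}\label{lem:patterns}
Let $A<1$, or $A=1$ and $B<1$. After sorting the efficiencies, one can list $O(n^2)$ pairs $(j,S)$, with $S\subseteq\{1,\dots,n\}\setminus\{j\}$, so that for some listed pair and some $\lambda\in[0,\infty]$ an optimal allocation satisfies
\[
 x_i=q_i\quad(i\in S),\qquad
 x_i=q_i\,v(\lambda/w_i)\quad(i\notin S\cup\{j\}).
\]
\end{lemma}

\begin{proof}
There is an optimal allocation in which at most one battlefield has $x_i/q_i\in(u_0,1)\cup(1,\infty)$. For $A<1$, this follows from the strict convexity of $f_i$ on the corresponding intervals. For $A=1$, all units above the thresholds can be collected on one saturated battlefield without changing any losses. Call the exceptional battlefield $j$, choosing it arbitrarily if there is none. Let $S=\{i\ne j:x_i=q_i\}$ if $B>1$, and $S=\emptyset$ otherwise.

The remaining components lie in $[0,u_0q_i]$ and maximize enemy losses there, given their sum. By continuity, the numbers $q_iv(\lambda/w_i)$ have the same sum for some $\lambda$. They also solve this strictly concave problem, so they equal the $x_i$.

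It remains to restrict $S$ when $A<1<B$. In this case $pu^A\le\varphi(u)\le u^A$ on $[0,1]$. We can therefore fix $\sigma\in(0,1/4]$ such that $\varphi(\sigma u)\ge4\sigma\varphi(u)$ on $[0,1]$. Since $\psi(u)/u\to0$ as $u\to\infty$, we can fix a rational $\varepsilon\in(0,1/4]$ such that $q_i\le\varepsilon R$ implies $d_i(R)\le\sigma R/2$. Call battlefields with $q_i\le\varepsilon R$ \emph{small}, and the others \emph{large}.

Suppose that $S$ contains a small battlefield $s$. We claim that total own losses $d$ are at most $R/2$. Otherwise, send $\sigma\min\{x_i,q_i\}$ units to each $i\ne s$, and the rest to $s$. Enemy losses are at least $4\sigma$ times their former value, while own losses are at most $\sigma d+\sigma R/2<2\sigma d$. This contradicts optimality.

Only battlefield $j$ can have survivors, so $x_j-q_j\ge x_j-d_j(x_j)\ge R/2$. For a small $i\ne j$, we can thus replace $x_i$ by any $y\in[0,q_i]$ through a transfer to or from $j$, while $j$ stays above its threshold. Put $\mu=\theta+f_j'(x_j)$. By~\eqref{eq:f} and the strict convexity of $f_j$ above its threshold, $x_i$ is the unique maximizer of $k_i(y)-\mu y$ on $[0,q_i]$. Hence $i\in S$ exactly when
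\[
 w_i\bigl(1-\varphi(u)\bigr)>\mu(1-u)\qquad\text{for all }u\in[0,1).
\]
The small members of $S$ are therefore the small battlefields other than $j$ whose efficiency is at least some level. Including the empty set, this leaves at most $n+1$ possibilities for each $j$.

Finally, fix an even integer $H>4/\varepsilon$ such that $\varphi'>1$ on $(0,4/(H\varepsilon)]$. Suppose that $s\in S$ is large and that $H$ other large battlefields have efficiency at least $w_s$. At least $H/2$ of them hold at most $2R/H$ units each. Divide the $q_s\le R$ units of $s$ equally among $H/2$ such battlefields. Each then holds at most $4/(H\varepsilon)$ times its threshold. Own losses do not change, and the additional enemy losses exceed $w_sq_s=G_s$, a contradiction. Thus the large members of $S$ are among the first $H$ large battlefields in order of decreasing efficiency, which leaves at most $2^H$ possibilities.
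\end{proof}

Each listed pair leaves a maximization over the single parameter $\lambda$. We solve it by polynomial approximation on a dyadic subdivision, a standard device for semialgebraic functions; compare~\cite{Yo}.

\begin{theorem}\label{thm:rest}
There is an absolute $C$ such that, if $A<1$, or $A=1$ and $B<1$, the optimal ratio can be computed in time $O((n+\ell)^C)$.
\end{theorem}

\begin{proof}
Consider a listed pair $(j,S)$ for which $R_0=R-\sum_{i\in S}q_i\ge0$. With sums over $i\notin S\cup\{j\}$, put
\[
 X(\lambda)=\sum_iq_i\,v(\lambda/w_i),\qquad
 Y(\lambda)=\sum_iG_i\,\varphi\bigl(v(\lambda/w_i)\bigr).
\]
A value $\lambda$ defines an allocation exactly when $X(\lambda)\le R_0$. Its ratio is $F(X(\lambda),Y(\lambda))$, where
\[
 F(\xi,\zeta)=\frac{\sum_{i\in S}G_i+\zeta+k_j(R_0-\xi)}{R-R_0+\xi+d_j(R_0-\xi)},
 \qquad0\le\xi\le R_0 .
\]
The denominator is at least $\min\{R,q_j\}\ge1$.

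The functions $v$ and $\varphi\circ v$ are fixed, bounded, continuous, and semialgebraic over $\mathbb Q$. They are analytic outside a finite subset of $[0,\infty]$, in which we include both endpoints, and they have convergent one-sided Puiseux expansions at its points. Let $b$ be a positive integer. Up to an error $2^{-b}$, both functions are constant within distance $2^{-c_3b}$ of each finite exceptional point and beyond $2^{c_3b}$, for a suitable constant $c_3$.

Divide the rest of the half-line into $O(b)$ rational intervals, each of length comparable to a small fixed fraction of its distance from the finite exceptional points. Both functions extend analytically, with a uniform bound, to the complex disc centered at the midpoint of such an interval with radius equal to its length. Chebyshev interpolation on the interval therefore converges geometrically at a uniform rate \cite[Theorem~8.2]{Tr}, and degree $O(b)$ gives error $2^{-b}$. The function values are found by bisection, and the coefficients are rounded to rationals.

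After rescaling and summing, we obtain piecewise polynomial functions $\tilde X,\tilde Y$ with $O(nb)$ pieces of degree $O(b)$. They approximate $X,Y$ within a known rational bound $\eta=O(n2^{\ell-b})$. Now compute the supremum of $F(\xi,\tilde Y(\lambda))$ subject to
\[
 0\le\xi\le R_0,\qquad|\xi-\tilde X(\lambda)|\le\eta .
\]
On each piece, we use bisection on the objective value. Each test is an existential sentence over the reals with an absolutely bounded number of variables and polynomials. Such sentences are decidable in time polynomial in the degrees and coefficient lengths, with an absolute exponent~\cite{BPR}.

Every feasible $\lambda$ yields an admissible pair with $\xi=X(\lambda)$. Conversely, an admissible pair satisfies $X(\lambda)\le R_0+2\eta$. Removing at most $2\eta$ units outside $S\cup\{j\}$ then gives an allocation whose total on these battlefields is $\min\{X(\lambda),R_0\}$, which is within $2\eta$ of $\xi$. The functions $\varphi$ and $\psi$ are H\"older continuous at distances at most $1$, with a fixed exponent $\nu>0$. So in both directions the ratio changes by at most $2^{O(\ell+\log n)}\eta^\nu$, and some $b=O(\ell+\log n)$ gives sufficient precision. By Lemma~\ref{lem:patterns}, the largest value over the $O(n^2)$ pairs approximates $\theta$. Every step takes polynomial time with an absolute exponent.
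\end{proof}

Table~\ref{tab:summary} collects the results. In its last row, Corollary~\ref{cor:eth} gives the lower bound on the degree for $\Lambda\ge8$. For smaller $\Lambda$, it follows from the need to read the input.

\begin{table}[ht]
\centering
\caption{The kill/death problem for all positive exponents. The last column assumes rational exponents and integer data. Implied constants are absolute.}
\label{tab:summary}
\smallskip
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lll@{}}
\hline
Exponents & $M(A,B)$ & Degree of the running time\\
\hline
$A,B\ge1$ (see \cite{SS}) & $1$ & $O(1)$\\
$A<1$, or $A=1>B$ & $\infty$ & $O(1)$\\
$B<1<A$ & $\Theta(B^{-1/(A-1)})$ & $\Theta(B^{-1/(A-1)})$, assuming ETH\\
\hline
\end{tabular}
\end{table}

\end{document}
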